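# Explicit Approximation Ratios and Hardness for Competitive Influence Maximization within Time and Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Budgeted Competitive Influence Maximization (BCIM), a player buys seeds so as to win as many nodes as possible in $\tau$ steps of a competitive linear threshold process. Pham, Duong, Hoang and Thai obtained the ratio $1-1/\sqrt e-\epsilon$ times a data-dependent factor, which they did not bound. We give a randomized polynomial-time algorithm with a constant $\beta>1-1/e-\epsilon$ and a tighter lower bound function, and we bound the factor explicitly. Let $\kappa$ be the competitor's *threat* divided by the optimum; when the players have equal weights, the threat is the competitor's unopposed spread. For arbitrary weights and $\kappa<1$, the ratio is at least $\beta(1-\kappa)^\tau$. If one linear threshold weighting dominates the weights of both players, the ratio is at least $\beta(1+\kappa/\beta)^{-\tau}$ for every $\kappa$, and at least $\beta n^{-\tau/(\tau+1)}$ on $n$ nodes. Unless NP = RP, the base $1-\kappa$ is optimal for arbitrary weights as $\tau\to\infty$, and the constant $1-1/e$ in the data-dependent guarantee is optimal when $\tau$ is unbounded.

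**Keywords:** social networks; competitive influence maximization; approximation algorithm; hardness of approximation

## 1. Introduction

Viral marketing asks which users of a social network should receive a product first so that it spreads widely. Kempe et al. [2] formalized this as Influence Maximization (IM). When a rival promotes its own product at the same time, the task becomes Competitive Influence Maximization (CIM) [3].

Pham et al. [1] added node costs and a deadline $\tau$ to CIM and called the result BCIM. Its objective $\mathbb I$ is not submodular. Their algorithm SPBA maximizes two submodular functions $\mathbb L\le\mathbb I\le\mathbb U$ instead. Up to an estimation error, their main theorem [1, Theorem 6] gives the ratio

$$\Big(1-\frac1{\sqrt e}-\epsilon\Big)\max\Big\{\frac{\mathbb I(S_U)}{\mathbb U(S_U)},\ \frac{\mathrm{OPT}_{\mathbb L}}{\mathrm{OPT}}\Big\},\tag{1}$$

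where $S_U$ is the solution found for $\mathbb U$ and $\mathrm{OPT}_{\mathbb L}$ is the optimum of $\mathbb L$.

This guarantee has three limitations. Firstly, neither fraction is bounded from below, so (1) gives no ratio in advance. Secondly, both fractions can be $O(1/n)$ even when only one seed is bought. Thirdly, (1) does not say how much of the loss is unavoidable.

We address all three. Put

$$\alpha_\tau=1-\Big(1-\frac1{\tau+1}\Big)^{\tau+1}>1-\frac1e,\qquad \beta=\alpha_\tau-\epsilon .$$

Our contributions are the following.

- **A stronger data-dependent ratio.** For all weights, we replace the constant in (1) by $\beta$. For $\tau=5$, this raises it from about $0.393$ to about $0.665$. We also replace the second fraction by a quantity $\rho$ that is never smaller and can be $\Omega(n)$ times larger (Theorem 2).
- **Explicit ratios.** Let $\kappa$ be the threat of the competitor (Definition 3) divided by OPT. We prove $\rho\ge(1-\kappa)^\tau$ for $\kappa<1$. For *compatible* weights (Definition 1), which include the equal weights used in the experiments of [1], we obtain the ratios $\beta(1+\kappa/\beta)^{-\tau}$ and $\beta n^{-\tau/(\tau+1)}$ with no restriction on $\kappa$ (Theorems 1 and 2).
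- **Hardness.** Assume NP ≠ RP. For fixed $\rho_0\in(0,1)$ and unbounded $\tau$, the approximation threshold on instances with $\rho\ge\rho_0$ is exactly $(1-1/e)\rho_0$ (Theorem 3). As $\tau\to\infty$, the base $1-\kappa$ is optimal for arbitrary weights, and no base above $1/(1+\kappa)$ is possible for compatible weights (Theorem 4).

The first item adapts known tools, namely pipage rounding [8] and critical nodes [7]. The main new ingredients are the comparison inequalities of Theorem 1 and the two reductions.

**Organization.** Section 2 reviews related work, and Section 3 collects notation and known facts. Section 4 defines the model and the problem. Section 5 gives the algorithm and its analysis, Section 6 proves hardness, and Section 7 concludes. Three routine proofs are in Appendix A.

## 2. Related Work

### 2.1. Influence Maximization

Kempe et al. [2] proved that the spread in the Linear Threshold (LT) model is submodular. Borgs et al. [9] reduced IM to maximum coverage by reverse sampling, also called polling. Seddighin [10] and Zhang [11] recently made its running time nearly linear, independently of the number of seeds.

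Under a budget, partial enumeration gives the ratio $1-1/e$ for coverage [12] and for all monotone submodular functions [13]. Ene and Nguyen [14] reach $1-1/e-\epsilon$ with a nearly linear number of queries for fixed $\epsilon$. SPBA uses the better of the greedy solution and the best single node, whose exact ratio for monotone submodular functions is about $0.429$ [15]. Ageev and Sviridenko [8] exceed $1-1/e$ for coverage of bounded frequency. Any of these routines can improve the constant in (1), but none controls the two fractions.

### 2.2. Competitive Influence Maximization

Bharathi et al. [3] studied CIM in a cascade model. Borodin et al. [4] and He et al. [5] introduced LT models with a separate threshold for each player, on which [1] builds. Borodin et al. showed, for a broad family of such models, that beating a square-root approximation is NP-hard. Their use of blocking to test for a cover is a precursor of our reductions.

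Lu et al. [6] introduced Sandwich Approximation. Lin et al. [7] applied it to influence boosting, with a lower bound built from the nodes that suffice on their own. We borrow that construction. Goyal and Kearns [16] compared joint and unopposed spreads in order to bound the price of anarchy in a different contagion model. To our knowledge, no explicit bound on the fractions in (1) was known.

## 3. Preliminaries

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $n$, $S_B$ | number of nodes; seed set of player $B$ |
| $V_0$, $n_0$ | $V\setminus S_B$ and its size |
| $L$, $\tau$ | budget; deadline, with $1\le\tau\le n$ |
| $k$ | largest size of a feasible seed set, assumed positive |
| $\mathrm{OPT}_F$ | maximum of $F$ over feasible sets; $\mathrm{OPT}=\mathrm{OPT}_{\mathbb I}$ |
| $w_X(T,v)$ | $\sum_{u\in T}w_X(u,v)$, for a player $X\in\{A,B\}$ |
| $z_+$ | $\max\{z,0\}$ |

In constructions, an *$X$-edge* has weight $0$ for the other player and, unless stated otherwise, weight $1$ for $X$. An *$X$-path* consists of such edges. A *pendant* of $v$ is a new node whose only in-edge is an $A$-edge from $v$.

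We use four known results.

**Fact 1** (Harris [17]). If events $E_1,\dots,E_d$ are increasing in a family of independent real random variables, then $\Pr[\bigcap_jE_j]\ge\prod_j\Pr[E_j]$.

**Fact 2** (Bernstein's inequality). Let $\hat\mu$ be the average of $\Lambda$ independent $0/1$ variables with mean $\mu\le\bar\mu$. For $\epsilon\in(0,1]$, we have $\Pr[|\hat\mu-\mu|>\epsilon\bar\mu]\le2\exp(-\Lambda\epsilon^2\bar\mu/3)$.

**Fact 3** (Feige [18]). Fix $\eta>0$. Given sets $C_1,\dots,C_M\subseteq[N]$ and an integer $k'$, it is NP-hard to distinguish whether some $k'$ sets cover $[N]$ or any $k'$ sets cover at most $(1-1/e+\eta)N$ elements.

**Fact 4** (Petrank [19]). There is $\delta_0>0$ for which the following is NP-hard. Given a graph and an integer $k'$, distinguish whether some $k'$ vertices cover all edges or any $k'$ vertices leave at least a $\delta_0$ fraction of the edges uncovered.

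## 4. Models and Problem Definition

### 4.1. Time Constraint Competitive Linear Threshold (TCLT) Model

We use the model of [1]. A directed graph $G=(V,E)$ has nonnegative weights $w_A,w_B$ with $w_X(V,v)\le1$ for every node $v$ and player $X$. Each node draws independent uniform thresholds $\theta_A(v),\theta_B(v)\in[0,1]$. The process starts from $A_0=S\subseteq V_0$ and $B_0=S_B$.

At step $t=1,\dots,\tau$, an inactive node $v$ receives an *$X$-offer* if $w_X(X_{t-1},v)\ge\theta_X(v)$. A node with one offer joins that player. A node with two offers joins $A$ with probability

$$\frac{w_A(A_{t-1},v)}{w_A(A_{t-1},v)+w_B(B_{t-1},v)},\tag{2}$$

and otherwise joins $B$. Active nodes never change state. We write $A_t(S)$ and $B_t(S)$ for the active sets after step $t$.

**Definition 1.** The weights are *compatible* if $\sum_u\max\{w_A(u,v),w_B(u,v)\}\le1$ for every $v$.

For example, this holds if $w_A\le w_B$ on all edges or $w_B\le w_A$ on all edges.

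### 4.2. Budgeted Competitive Influence Maximization Problem

**Definition 2** (BCIM [1]). Given costs $c(u)\ge0$, a set $S\subseteq V_0$ is *feasible* if $c(S)\le L$. Find a feasible set that maximizes $\mathbb I(S)=\mathbb E|A_\tau(S)|$.

Our ratios depend on the following measure of the competitor's strength.

**Definition 3** (Threat). Let $Z\subseteq V_0$ and $t\ge0$. For $x\in S_B$, put $h_t(x,Z)=1$. For $x\in V_0$, put $h_t(x,Z)=0$ if $x\in Z$ or $t=0$, and otherwise

$$h_t(x,Z)=\max_{X\in\{A,B\}}\sum_u w_X(u,x)\,h_{t-1}(u,Z\cup\{x\}).\tag{3}$$

The *threat* is $\Theta=\sum_{v\in V_0}h_\tau(v,\emptyset)$, and $\kappa=\Theta/\mathrm{OPT}$.

Define $q_t(x,Z)$ in the same way, with $X=B$ in place of the maximum. Induction on $t$ shows that $0\le q_t\le h_t\le1$ and that $h_t$ is nonincreasing in $Z$.

If $w_A\le w_B$, then $h=q$. By (4) below, $\Theta$ is then the expected number of non-seed nodes that $B$ activates when unopposed. In general, dropping $Z$ from (3) gives an upper bound on $\Theta$ that is computable with $O(\tau(n+|E|))$ operations. Our algorithm does not need to know $\Theta$.

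### 4.3. Competitive Live-Edge (CLE) Model

In a *realization* $g$, each node $v$ independently draws two parents $\pi_A(v),\pi_B(v)$ and a uniform number $\xi_v\in[0,1]$. Here $\pi_X(v)=u$ with probability $w_X(u,v)$, and $\pi_X(v)$ is undefined with the remaining probability. An inactive node $v$ now receives an $X$-offer at step $t$ if $\pi_X(v)\in X_{t-1}$. With two offers, it joins $A$ exactly when $\xi_v$ is at most the value (2).

**Lemma 1** ([1, Theorem 3]). *The sequence $(A_t,B_t)_{t\le\tau}$ has the same distribution in the TCLT and CLE models.*

**Lemma 2.** *In every realization, $S\subseteq S'$ implies $A_t(S)\subseteq A_t(S')$ and $B_t(S')\subseteq B_t(S)$ for all $t$.*

Both proofs are in Appendix A.

For $Z\subseteq V_0$, let $D_t(Z)$ be the set of nodes reachable from $S_B$ in $G-Z$ along at most $t$ edges of the form $(\pi_B(v),v)$. Conditioning on $\pi_B(x)$ gives, by induction,

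$$\Pr[x\in D_t(Z)]=q_t(x,Z).\tag{4}$$

By Lemma 1, $(D_t(Z))_t$ is distributed as the unopposed threshold process of $B$ in $G-Z$.

## 5. Our Proposed Algorithm for BCIM Problem

**Outline.** We first define the bound functions and prove that they cannot be far apart. We then maximize them by polling and combine the solutions by Sandwich Approximation.

### 5.1. Lower and Upper Bound Functions

The *$A$-walk* of $v\in V_0$ is the sequence $x_0=v$, $x_{j+1}=\pi_A(x_j)$. It ends at $x_\tau$, or earlier if the next node is undefined, repeated or in $S_B$. Define

$$\begin{aligned}
R_U(g,v)&=\{\text{nodes of the $A$-walk of }v\},\\
R_L(g,v)&=\{x_d\in R_U(g,v): x_j\notin D_{d-j}(\emptyset)\text{ for all }j<d\},\\
R^+(g,v)&=\{u\in V_0: v\in A_\tau(\{u\})\}.
\end{aligned}$$

Let $\mathbb U(S)=\sum_{v\in V_0}\Pr[S\cap R_U(g,v)\ne\emptyset]$. Define $\mathbb L$ from $R_L$ and $\mathbb L^+$ from $R^+$ in the same way.

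The functions $\mathbb U$ and $\mathbb L$ are the ones sampled in [1], with walks of up to $\tau$ edges. The set $R^+$ consists of the critical nodes in the sense of [7]. We put

$$\rho=\mathrm{OPT}_{\mathbb L^+}/\mathrm{OPT}.$$

**Lemma 3.** *Let $Y\subseteq S$. Suppose that the $A$-walk of $v$ has $x_d\in S$, and that $x_j\notin Y\cup D_{d-j}(Y)$ for all $j<d$. Then $v\in A_\tau(S)$.*

**Proof.** Nodes of $Y$ never join $B$, so $B_t(S)\subseteq D_t(Y)$. Hence $x_j$ receives no $B$-offer up to step $d-j$. Starting from $x_d\in A_0$, downward induction gives $x_j\in A_{d-j}(S)$. ∎

**Lemma 4.** *We have $R_L\subseteq R^+\subseteq R_U$ and $|R_U|\le\tau+1$. For every $S\subseteq V_0$,*
$$|S|\le\mathbb L(S)\le\mathbb L^+(S)\le\mathbb I(S)\le\mathbb U(S).$$

**Proof.** A non-seed node joins $A$ only after its $A$-parent has done so. Thus $v\in A_\tau(S)$ implies that $S$ meets $R_U(g,v)$. This gives $\mathbb I\le\mathbb U$ and $R^+\subseteq R_U$.

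Lemma 2 gives $\mathbb L^+\le\mathbb I$. Lemma 3, with $Y=\emptyset$ and $S=\{x_d\}$, gives $R_L\subseteq R^+$. Finally, $v\in R_L(g,v)$ always holds. ∎

**Example 1.** Let $S_B=\{b\}$ and $\tau=4$. Take a $B$-path $b,u,v$, an $A$-path of length 3 from $u$ to $v$, and $K$ pendants of $v$. Add a $B$-edge $(b,v')$, an $A$-path of length 2 from $u'$ to $v'$, and $4K$ pendants of $v'$. Choose costs so that $\{u\}$ and $\{u'\}$ are the only nonempty feasible sets. Then

$$\mathbb I(\{u\})=\mathbb L^+(\{u\})=\mathbb U(\{u\})=K+4,\qquad \mathbb L(\{u\})=3,$$
$$\mathbb I(\{u'\})=2,\qquad \mathbb U(\{u'\})=4K+3.$$

The maximizer of $\mathbb U$ is $\{u'\}$. Both fractions in (1) are therefore $O(1/n)$, while $\rho=1$.

### 5.2. The Gap between the Bound Functions

We first bound the probability that $B$ misses a given walk.

**Lemma 5.** *Let $Y\subseteq V_0$, and let $x_0,\dots,x_{d-1}$ be distinct nodes of $V_0\setminus Y$, where $d\le\tau$. Put $Z_j=Y\cup\{x_0,\dots,x_{j-1}\}$. Then*
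$$\Pr[x_j\notin D_{\tau-j}(Y)\text{ for all }j<d]\ \ge\ \prod_{j<d}\big(1-q_{\tau-j}(x_j,Z_j)\big).$$

**Proof.** Run the unopposed threshold process of $B$ in all the graphs $G-Z_j$, using the same thresholds. Let $E_j$ be the event that $x_j$ is inactive after step $\tau-j$ in $G-Z_j$. This event is increasing in the thresholds. By (4), its probability is $1-q_{\tau-j}(x_j,Z_j)$.

Suppose that, in $G-Y$, some $x_j$ is active at a step $s\le\tau-j$. Choose such a pair with $s$ minimal, and note that $s\ge1$. No $x_i$ with $i<j$ is active at step $s-1$, since $s-1\le\tau-i$ would contradict minimality. The processes in $G-Y$ and $G-Z_j$ therefore agree through step $s-1$. So $x_j$ is also active at step $s$ in $G-Z_j$, and $E_j$ fails.

The probability in the lemma is thus at least $\Pr[\bigcap_jE_j]$. Fact 1 completes the proof. ∎

**Theorem 1.** *Let $S\subseteq V_0$ be nonempty.*

*(a) For arbitrary weights,*
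$$\mathbb L(S)\ge\mathbb U(S)\Big(1-\frac{\Theta}{\mathbb U(S)}\Big)_+^{\tau}.$$

*(b) For compatible weights,*
$$\mathbb I(S)\ge\frac{\mathbb U(S)^{\tau+1}}{\min\{\mathbb U(S)+\Theta,\ n\}^{\tau}}.$$

**Proof.** We prove the two parts together. For (a), put $Y=\emptyset$ and $\gamma(r)=(1-r)_+$. For (b), put $Y=S$ and $\gamma(r)=1/(1+r)$.

Let $\phi_t(p,h)=p\,\gamma(h/p)^t$, with the conventions $\phi_t(0,h)=0$ and $\gamma^0=1$. The function $\gamma^t$ is convex and nonincreasing on $[0,\infty)$. For nonnegative $\lambda_i,p_i,h_i$, Jensen's inequality applied to the terms with $p_i>0$ gives

$$\sum_i\lambda_i\phi_t(p_i,h_i)\ge\phi_t(p,h)\quad\text{whenever }p=\sum_i\lambda_ip_i\text{ and }h\ge\sum_i\lambda_ih_i.\tag{5}$$

*Step 1: two recursions.* Let $Z\subseteq V_0\setminus S$. Call $(t,x,Z)$ *terminal* if $t=0$ or $x\in S\cup S_B\cup Z$. At a terminal triple, let $p_t(x,Z)$ and $y_t(x,Z)$ both equal $1$ if $x\in S$ and $0$ otherwise. At any other triple, put

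$$p_t(x,Z)=\sum_uw_A(u,x)\,p_{t-1}(u,Z\cup\{x\}),$$
$$y_t(x,Z)=\big(1-q_t(x,Y\cup Z)\big)\sum_uw_A(u,x)\,y_{t-1}(u,Z\cup\{x\}).$$

When unrolled, $p_\tau(v,\emptyset)$ is a sum over sequences of distinct nodes $v=x_0,\dots,x_d$ with $d\le\tau$, $x_d\in S$ and $x_0,\dots,x_{d-1}\in V_0\setminus S$. Each term is the probability that the $A$-walk of $v$ begins with that sequence. These events are disjoint, so

$$\sum_{v\in V_0}p_\tau(v,\emptyset)=\mathbb U(S).$$

In $y_\tau(v,\emptyset)$, each term is multiplied by the product in Lemma 5. The parents $\pi_A$ and $\pi_B$ are independent. Hence $y_\tau(v,\emptyset)$ is at most the probability that the walk begins with such a sequence and $x_j\notin D_{\tau-j}(Y)$ for all $j<d$.

Since $D_{d-j}(Y)\subseteq D_{\tau-j}(Y)$, this event implies $x_d\in R_L(g,v)$ in case (a). By Lemma 3, it implies $v\in A_\tau(S)$ in case (b). Therefore

$$\sum_{v\in V_0}y_\tau(v,\emptyset)\le\begin{cases}\mathbb L(S)&\text{in case (a)},\\ \mathbb I(S)&\text{in case (b)}.\end{cases}\tag{6}$$

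*Step 2: the loss at one node.* Write $p=p_t(x,Z)$, $h=h_t(x,Y\cup Z)$ and $q=q_t(x,Y\cup Z)$. We claim that $p>0$ implies

$$1-q\ge1-h\ge\gamma(h/p).\tag{7}$$

The first inequality is $q\le h$. In case (a), the second follows from $p\le1$ and $h\le1$.

In case (b), we first show $p+h\le1$ by induction on $t$. At a terminal triple, $(p,h)$ is $(1,0)$, $(0,1)$ or $(0,0)$, because $Y=S$. At any other triple, let $p_u,h_u$ be the values at $(t-1,u,Z\cup\{x\})$. Compatibility gives

$$p+h\le\sum_u\max\{w_A(u,x),w_B(u,x)\}\,(p_u+h_u)\le1.$$

It follows that $1-h\ge1-h/(p+h)=\gamma(h/p)$.

*Step 3: induction.* We show $y_t(x,Z)\ge\phi_t(p,h)$ by induction on $t$. At terminal triples this holds because $\gamma\le1$. It is also trivial if $p=0$. Otherwise, (3) gives $h\ge\sum_uw_A(u,x)h_u$. The induction hypothesis, (5) and (7) now yield

$$y_t(x,Z)\ge(1-q)\sum_uw_A(u,x)\,\phi_{t-1}(p_u,h_u)\ge\gamma(h/p)\,\phi_{t-1}(p,h)=\phi_t(p,h).$$

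*Step 4: summation.* Let $H=\sum_{v\in V_0}h_\tau(v,Y)$, so that $H\le\Theta$. By Step 3 and (5), the left side of (6) is at least $\phi_\tau(\mathbb U(S),H)$. This proves (a).

In case (b), this value equals $\mathbb U(S)^{\tau+1}/(\mathbb U(S)+H)^\tau$. Summing $p+h\le1$ over $V_0$ also gives $\mathbb U(S)+H\le n$. This proves (b). ∎

### 5.3. Polling-Based Algorithm for the Bound Functions

#### 5.3.1. Description

All sampled sets have at most $\tau+1$ nodes. We can therefore use the pipage rounding of Ageev and Sviridenko [8]. For completeness, Appendix A proves the version we need.

**Lemma 6.** *Given a list of subsets of $V_0$, each of size at most $\tau+1$, let $f(S)$ count the listed sets that meet $S$. A feasible set $S$ with $f(S)\ge\alpha_\tau\mathrm{OPT}_f$ can be found in polynomial time.*

**Algorithm 1.** *Input:* a BCIM instance and $\epsilon,\delta\in(0,1/2)$.

1. Put $\epsilon_0=\epsilon/4$ and $\Lambda=\lceil3n\epsilon_0^{-2}\ln(10(n+1)/\delta)\rceil$.
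2. Draw $\Lambda$ independent pairs $(g,v)$, with $v$ uniform in $V_0$. Compute $R_U(g,v)$. Compute $R^+(g,v)$ by simulating each node of $R_U(g,v)$ as the only seed in $g$.
3. Apply Lemma 6 to the sets $R_U$ to get $S_U$, and to the sets $R^+$ to get $S_L$. Let $S_C$ consist of the $k$ cheapest nodes of $V_0$.
4. Draw $\Lambda$ fresh pairs $(g,v)$. Return the set $\hat S\in\{S_U,S_L,S_C\}$ for which $v\in A_\tau(\hat S)$ occurs most often.

The running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

#### 5.3.2. Theoretical Analysis

**Lemma 7.** *With probability at least $1-\delta$,*
$$\mathbb U(S_U)\ge(\alpha_\tau-2\epsilon_0)\mathrm{OPT}_{\mathbb U},\qquad \mathbb L^+(S_L)\ge(\alpha_\tau-2\epsilon_0)\mathrm{OPT}_{\mathbb L^+},$$
$$\mathbb I(\hat S)\ge(1-2\epsilon_0)\max\{\mathbb I(S_U),\mathbb I(S_L),\mathbb I(S_C)\}.$$

**Proof.** For $F\in\{\mathbb U,\mathbb L^+\}$, let $\hat F(S)$ be $n_0$ times the fraction of the corresponding samples that meet $S$. This is an unbiased estimate of $F(S)$.

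By Lemma 4, $\mathrm{OPT}_F\ge k$. For a fixed feasible $S$, Fact 2 therefore gives

$$\Pr\big[|\hat F(S)-F(S)|>\epsilon_0\mathrm{OPT}_F\big]\le2\Big(\frac{\delta}{10(n+1)}\Big)^k.$$

There are at most $(n+1)^k$ feasible sets. So, except with probability $\delta/5$, all the estimates for $F$ are this accurate. By Lemma 6, the set computed for $F$ then has $F$-value at least

$$(\alpha_\tau(1-\epsilon_0)-\epsilon_0)\mathrm{OPT}_F\ge(\alpha_\tau-2\epsilon_0)\mathrm{OPT}_F.$$

A nonempty candidate has $\mathbb I\ge1$, and an empty one is estimated exactly. By Fact 2, each of the three estimates in line 4 has relative error at most $\epsilon_0$, except with probability $\delta/5$. The last claim follows from $(1-\epsilon_0)/(1+\epsilon_0)\ge1-2\epsilon_0$. The five failure probabilities sum to at most $\delta$. ∎

### 5.4. Sandwich Approximation

**Theorem 2** (Main theorem). *Let $\beta=\alpha_\tau-\epsilon$. With probability at least $1-\delta$, Algorithm 1 returns a feasible set $\hat S$ with the following properties.*

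*(a) For arbitrary weights,*
$$\mathbb I(\hat S)\ge\beta\max\Big\{\frac{\mathbb I(S_U)}{\mathbb U(S_U)},\ \rho\Big\}\mathrm{OPT},\qquad\text{where}\quad\rho\ge\max\Big\{\frac{\mathrm{OPT}_{\mathbb L}}{\mathrm{OPT}},\ (1-\kappa)_+^\tau\Big\}.$$

*(b) For compatible weights, in addition,*
$$\mathbb I(\hat S)\ge\beta\max\Big\{\Big(1+\frac\kappa\beta\Big)^{-\tau},\ \Big(\frac kn\Big)^{\tau/(\tau+1)}\Big\}\mathrm{OPT}.$$

**Proof.** Assume the conclusions of Lemma 7. Put $\beta'=\alpha_\tau-2\epsilon_0$, so that $(1-2\epsilon_0)\beta'\ge\beta$. Lemma 4 gives

$$\mathbb U(S_U)\ge\beta'\,\mathrm{OPT},\qquad \mathbb I(S_L)\ge\beta'\rho\,\mathrm{OPT}.$$

These imply the first inequality of (a).

Lemma 4 also gives $\rho\ge\mathrm{OPT}_{\mathbb L}/\mathrm{OPT}$. An optimal set $S^*$ has $\mathbb U(S^*)\ge\mathrm{OPT}$. By Theorem 1(a), $\mathbb L(S^*)\ge(1-\kappa)_+^\tau\mathrm{OPT}$. This completes (a).

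For (b), we have $\Theta/\mathbb U(S_U)\le\kappa/\beta$. Theorem 1(b) then gives $\mathbb I(S_U)/\mathbb U(S_U)\ge(1+\kappa/\beta)^{-\tau}$, and the first bound follows from (a).

Theorem 1(b) also gives $\mathbb I(S_U)\ge\mathbb U(S_U)^{\tau+1}/n^\tau$. Since $\mathbb I(S_C)\ge k$,

$$\max\{\mathbb I(S_U),\mathbb I(S_C)\}\ge\mathbb I(S_U)^{1/(\tau+1)}k^{\tau/(\tau+1)}\ge\beta'\Big(\frac kn\Big)^{\tau/(\tau+1)}\mathrm{OPT}.$$

Multiplying by $1-2\epsilon_0$ gives the second bound. ∎

For compatible weights, BCIM thus has a constant-factor approximation whenever $\tau$ and $\kappa$ are bounded. If Lemma 6 is replaced by a faster routine with ratio $\alpha>\epsilon$, the same proof gives the theorem with $\alpha$ in place of $\alpha_\tau$.

## 6. Hardness of Approximation

We say that a ratio is *achievable* on a class of instances if a randomized polynomial-time algorithm attains it with probability at least $1/2$ on each instance of the class.

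In both reductions, yes-instances map into the stated class. On them, any solution with the stated ratio yields an easily checked witness, and no such witness exists in a no-instance. Achievability would therefore imply NP = RP. Both reductions use $S_B=\{b\}$.

### 6.1. The Data-Dependent Ratio

**Theorem 3.** *Fix $\rho_0\in(0,1)$ and $\epsilon>0$, and let $\tau$ be part of the input. Unless NP = RP, the ratio $(1-1/e+\epsilon)\rho_0$ is not achievable on instances with $\rho\ge\rho_0$.*

**Proof.** Choose a rational $\rho_1\in(\rho_0,1)$ and $\eta\in(0,1/e)$ such that

$$(1-1/e+\eta)\rho_1<(1-1/e+\epsilon)\rho_0.$$

Take an instance from Fact 3. Put $\ell=M+3$ and $T=M\ell+N+1$. Build the following network, with $\tau=n$ and budget $k'$.

1. An $A$-path passes through $s_1,\dots,s_{M+1}$, with consecutive ones at distance $\ell$. The nodes $s_1,\dots,s_M$ cost $1$. Every other node of the network costs $k'+1$.
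2. For each element $j$, add a $B$-path $b,y_{j,0},\dots,y_{j,M},z_j,a_j$. Add the $A$-edge $(s_{M+1},z_j)$, and an $A$-edge $(s_i,y_{j,i})$ whenever $j\in C_i$.
3. Add the $A$-path $s_{M+1},a_1,\dots,a_{N+1}$, and a $B$-path of length $T+1$ from $b$ to $a_{N+1}$.
4. For each $j$, add an $A$-path of length $T+2$ from $z_j$ to a new node $o_j$. Add a $B$-edge $(a_{N+1},o_j)$ of weight $1-\rho_1$, and $K$ pendants of $o_j$.

A nonempty feasible $S$ selects at most $k'$ sets. It activates $s_{M+1}$ at a step between $\ell$ and $M\ell$. An unselected $s_i$ is not active before step $\ell$.

If $j$ is uncovered, then $B$ takes $z_j$ and $a_j$ by step $M+3=\ell$, before any $A$-offer reaches this $B$-path. If a selected set $C_i$ covers $j$, then $A$ takes $y_{j,i}$ at step 1 and stops $B$. In that case $z_j$ later joins $A$.

If all elements are covered, $a_{N+1}$ joins $A$ by step $T$, and all $NK$ pendants join $A$. Otherwise $a_{N+1}$ joins $B$ at step $T+1$. Each $o_j$ then joins $B$ at step $T+2$ with probability $1-\rho_1$, before any $A$-offer reaches it. So covering $N'<N$ elements wins $\rho_1N'K$ pendants in expectation.

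Let $n'$ be the number of non-pendant nodes, which does not depend on $K$. In a yes-instance, $NK\le\mathrm{OPT}\le NK+n'$. When $o_j$ has no $B$-parent, any single seed covering $j$ wins the pendants of $o_j$. A cover $S^\circ$ therefore has $\mathbb L^+(S^\circ)\ge\rho_1NK$.

Let $K$ be a sufficiently large constant multiple of $n'$. Then yes-instances have $\rho\ge\rho_0$, and

$$(1-1/e+\eta)\rho_1NK+n'<(1-1/e+\epsilon)\rho_0NK.$$

In a yes-instance, a solution with the stated ratio must therefore cover more than $(1-1/e+\eta)N$ elements. This is the required witness. ∎

### 6.2. The Explicit Ratio

The second reduction uses trees in which an early player wears down a late one.

Fix an integer $W\ge4$. The network has *shared* nodes without in-edges, among them $b$ and a node $s_0$. For now, assume that all seeds of $A$ are shared nodes and that $s_0$ is one of them.

An *$X$-signal of delay $t$* is a network of private nodes, fed only by shared nodes, with a root that can join $X$ only at step $t$. Its *strength* is the probability that the root does so. Distinct copies of a signal evolve independently. An $A$-path of length $t$ from $s_0$, or a $B$-path of length $t$ from $b$, is a signal of delay $t$ and strength 1.

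Let $\mathcal S$ be an $X$-signal of delay $t$, and let $\bar X$ be the other player. We build $\mathrm{Race}(\mathcal S;\lambda,\mu,r)$ from a complete $W$-ary tree of height $r$. The tree edges point toward the root and have weight $1/W$ for both players. Each leaf has two in-edges:

- an $X$-edge of weight $\lambda$ from the root of its own copy of $\mathcal S$;
- an $\bar X$-edge of weight $\mu$ from the end of its own $\bar X$-path signal of delay $t+1$.

**Lemma 8.** *If $\mathcal S$ has strength $x$, then $\mathrm{Race}(\mathcal S;\lambda,\mu,r)$ is an $\bar X$-signal of delay $t+r+2$. Its strength $y$ satisfies*
$$\mu\big(1-(r+1)\lambda x\big)\le y\le\mu\big(1-(1-1/W)\lambda x\big)^r\le e^{-\lambda xr/2}.$$

**Proof.** A tree node at height $i$ can receive an $X$-offer only at step $t+i+1$, and an $\bar X$-offer only one step later. So no ties occur. By induction, every tree node joins $X$ with probability $\lambda x$.

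Let $y_i$ be the probability that a node at height $i$ joins $\bar X$. Then $y_0=\mu(1-\lambda x)$. An inner node joins $\bar X$ exactly when its $\bar X$-parent joins $\bar X$ and its $X$-parent does not join $X$. The two parents coincide with probability $1/W$, and otherwise their states are independent. Thus

$$y_{i+1}=y_i\Big(\frac1W+\Big(1-\frac1W\Big)(1-\lambda x)\Big)=y_i\Big(1-\Big(1-\frac1W\Big)\lambda x\Big).$$

The stated bounds on $y=y_r$ follow. ∎

**Theorem 4.** *Fix a rational $\kappa_0>0$ and $\epsilon>0$. Unless NP = RP, the following ratios are not achievable for any sufficiently large fixed $\tau$:*

*(a) $\big((1-\kappa_0)_++\epsilon\big)^\tau$ on instances with $\kappa\le\kappa_0$;*

*(b) $\big(1/(1+\kappa_0)+\epsilon\big)^\tau$ on instances with compatible weights and $\kappa\le\kappa_0$.*

*Both statements hold even for acyclic graphs with unit costs and $|S_B|=1$.*

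**Proof.** *Parameters.* Put $\eta=1/W$ and $\kappa_1=\kappa_0(1-\eta)/(1+\eta)$.

- For (a), let $P=1$, $Q=\min\{\kappa_1,1\}$ and $\gamma_0=(1-\kappa_0)_+$.
- For (b), let $P=1/(1+\kappa_1)$, $Q=1-P$ and $\gamma_0=1/(1+\kappa_0)$.

In both cases $Q/P\le\kappa_1$. Choose $W$ so large that $1-(1-3\eta)Q\le\gamma_0+\epsilon/2$. Put

$$r=\lceil\sqrt\tau\rceil,\qquad r'=\tau-3r-11,\qquad\zeta=\big(1-(1-3\eta)Q\big)^{r'}.$$

For all sufficiently large $\tau$,

$$\frac{1+\eta}{1-\eta}\,\zeta<(\gamma_0+\epsilon)^\tau.\tag{8}$$

*Signals.* Take a graph and an integer $k'$ from Fact 4. Create a shared node $s_u$ for each vertex $u$. For each edge $\{u,v\}$, create a node with $A$-edges of weight $1/2$ from $s_u$ and $s_v$. This is an $A$-signal of delay 1. Its strength is $0$ if the seeded vertices leave the edge uncovered, and at least $1/2$ otherwise.

Apply $\mathrm{Race}(\cdot\,;1/2,1/2,r)$ to each of these signals. The resulting $B$-signal has strength $1/2$ for an uncovered edge and at most $e^{-r/8}$ for a covered one. Join all their roots to a new root by $B$-edges of equal weight and total weight 1. Call the result $\mathcal S_1$, and put

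$$\mathcal S_2=\mathrm{Race}(\mathcal S_1;\tfrac12,\tfrac12,r),\quad \mathcal S_3=\mathrm{Race}(\mathcal S_2;\eta,1-\eta,r),\quad \mathcal S_4=\mathrm{Race}(\mathcal S_3;Q,P,r').$$

For large $\tau$, Lemma 8 gives the following strengths, each row from the one above it.

| Signal | Player | Delay | All edges covered | Fraction $\ge\delta_0$ uncovered |
|---|---|---|---|---|
| $\mathcal S_1$ | $B$ | $r+4$ | $\le e^{-r/8}$ | $\ge\delta_0/2$ |
| $\mathcal S_2$ | $A$ | $2r+6$ | $\ge1/4$ | $\le e^{-\delta_0r/8}$ |
| $\mathcal S_3$ | $B$ | $3r+8$ | $\le e^{-\eta r/8}$ | $\ge1-2\eta$ |
| $\mathcal S_4$ | $A$ | $\tau-1$ | $\ge(1-\eta)P$ | $\le\zeta P$ |

*The instance.* Since $W$ and $\tau$ are fixed, $\mathcal S_4$ has polynomial size. Take $M$ copies of it, and give each root $K$ pendants. All costs are 1, and the budget is $k'+1$.

Let $n'$ be the number of non-pendant nodes. Take $K$ to be a large constant multiple of the size of $\mathcal S_4$. Take $M$ to be a large constant multiple of the sum of $k'+1$ and the number of shared nodes. Then

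$$n'+(k'+1)K\le\eta\,\zeta PQ\,MK.\tag{9}$$

The network is acyclic. In case (b) its weights are compatible, because $\lambda+\mu\le1$ in every race.

*Yes-instances belong to the class.* Seeding $s_0$ and a vertex cover gives $\mathrm{OPT}\ge(1-\eta)PMK$.

At a leaf of a final race tree, the $B$-weight is $Q$, and the only $A$-edge comes from a node unreachable from $b$. So $h\le Q$ at these leaves. By (3), the same holds throughout the final trees and at the pendants. With (9), this gives $\Theta\le QMK+n'\le(1+\eta)QMK$. Hence $\kappa\le\kappa_0$.

*Solutions with the stated ratio are witnesses.* Now allow any feasible $S$, including sets with private nodes. Call $S$ *good* if it contains $s_0$ and its at most $k'$ seeded vertices leave less than a $\delta_0$ fraction of the edges uncovered.

Suppose that $S$ is not good. At most $k'+1$ copies contain a private seed, and the copies do not feed one another. In any other copy, the root joins $A$ with probability at most $\zeta P$. This follows from the table if $s_0\in S$, and the probability is $0$ if $s_0\notin S$. By (9),

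$$\mathbb I(S)\le\zeta PMK+(k'+1)K+n'\le(1+\eta)\zeta PMK.$$

In a yes-instance, (8) shows that this is less than $(\gamma_0+\epsilon)^\tau\mathrm{OPT}$. Every solution with the stated ratio is therefore good. A no-instance has no good set. ∎

## 7. Conclusions

We strengthened the sandwich guarantee for BCIM and bounded its data-dependent factor in terms of the deadline and the competitor's relative strength. Unless NP = RP, the threshold on instances with $\rho\ge\rho_0$ and unbounded $\tau$ is $(1-1/e)\rho_0$. Under the same assumption, for arbitrary weights and $\kappa\le\kappa_0$, the $\tau$-th root of the best achievable ratio tends to $(1-\kappa_0)_+$.

Three questions remain. For compatible weights, our ratio is at least $\beta(1+\kappa)^{-\tau/\beta}$, so for large $\tau$ its exponent is within a factor of about $e/(e-1)$ of Theorem 4(b), but the exact base is open. Our hard instances have $w_A\ne w_B$, so equal weights may allow a better ratio. Finally, Algorithm 1 solves many linear programs and has not been tested experimentally; attaining its constant at the speed of SPBA is left for future work.

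## Appendix A

**Proof of Lemma 1.** Put $A_{-1}=B_{-1}=\emptyset$, and condition on the history through step $t-1$.

For an inactive node $v$, the history reveals only that it has received no offer. In the TCLT model, this means $\theta_X(v)>w_X(X_{t-2},v)$ for both players. In the CLE model, it means $\pi_X(v)\notin X_{t-2}$ for both players. In either model, the offers at step $t$ are therefore independent across nodes and players, with probabilities

$$\frac{w_X(X_{t-1}\setminus X_{t-2},v)}{1-w_X(X_{t-2},v)}.$$

The number $\xi_v$ has not yet been examined, so a tie is resolved with probability (2) in both models. All transition probabilities agree. ∎

**Proof of Lemma 2.** We use induction on $t$, and mark the process started from $S'$ by primes. The case $t=0$ is clear. If a node has two offers at step $t$ in both processes, the induction hypothesis shows that (2) is at least as large in the primed one.

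Let $v\in A_t\setminus A_{t-1}$. Then $v\notin B'_{t-1}$. If $v\notin A'_{t-1}$, it receives an $A$-offer in both processes. If it also receives a $B$-offer in the primed process, it does so in the unprimed one. There $A$ wins the tie, so $A$ wins it in the primed process too. Thus $v\in A'_t$.

Let $v\in B'_t\setminus B'_{t-1}$. Then $v\notin A_{t-1}$. If $v\notin B_{t-1}$, it receives a $B$-offer in both processes. If it also receives an $A$-offer in the unprimed process, it does so in the primed one. There $B$ wins the tie, so $B$ wins it in the unprimed process too. Thus $v\in B_t$. ∎

**Proof of Lemma 6.** Try all feasible sets of size at most 4. For each feasible $T$ of size 4, also run the procedure below. Return the best set found.

Delete the nodes of $T$ and the listed sets that meet $T$. Discard each node that lies in more than $f(T)/4$ remaining sets. On the remaining nodes and sets, solve the linear program

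$$\max\ \sum_R\min\{1,x(R)\}\quad\text{subject to}\quad\sum_uc(u)x_u\le L-c(T),\quad 0\le x\le1,$$

where $x(R)=\sum_{u\in R}x_u$.

Let $F(x)=\sum_R\big(1-\prod_{u\in R}(1-x_u)\big)$. By the AM–GM inequality and concavity, each term is at least

$$1-\Big(1-\frac{x(R)}{\tau+1}\Big)^{\tau+1}\ge\alpha_\tau\min\{1,x(R)\}.$$

Set all coordinates of zero cost to 1. Along a line that raises one coordinate and lowers another at constant total cost, $F$ is convex. We can thus make one of any two fractional coordinates integral without decreasing $F$. Repeat until at most one fractional coordinate remains. Round it down, losing at most $f(T)/4$, and add $T$.

Suppose that an optimal set has more than four nodes. Order it greedily by marginal value, and let $T$ be its first four nodes. By submodularity, none of its other nodes is discarded. The linear program then has value at least $\mathrm{OPT}_f-f(T)$. Since $\alpha_\tau\le3/4$, the resulting set has value at least

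$$\tfrac34f(T)+\alpha_\tau\big(\mathrm{OPT}_f-f(T)\big)\ge\alpha_\tau\mathrm{OPT}_f.\qquad∎$$
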